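# The exact worst-case efficiency of shifted multiplicative algorithms for computing optimal designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The shifted multiplicative algorithm of Dette, Pepelyshev and Zhigljavsky is studied for linear models with $m\ge2$ parameters and $n$ design points. The criterion is an arbitrary information function and need not be differentiable. If all initial weights are positive and the shift equals the current criterion value divided by $\kappa>0$, the long-run mean efficiency of the iterates is shown to be at least $m\kappa/\{(1+\kappa)^m-1\}$. This value is attained for the *E*-criterion. For a uniform initial design, the worst-case number of iterations needed to reach any lower efficiency is determined asymptotically in $n$, together with the best $\kappa$. With this choice, one of the first $\lceil 2m\varepsilon^{-2}\log n\rceil$ iterates has efficiency at least $1-\varepsilon$. Suitably increasing shifts give convergence to an optimal design. The conjectured monotonicity for the *E*-criterion is false in general, but holds under a sharp condition on the two smallest eigenvalues.

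## 1. Introduction

Suppose that uncorrelated observations with equal variance and mean $\theta^{\mathrm T}u$ can be taken at the points of a set $\mathcal U=\{u_1,\dots,u_n\}$ which spans $\mathbb R^m$, $m\ge2$. A design $\xi$ with weights $w_1,\dots,w_n$ has information matrix
$$M(\xi)=\sum_{i=1}^n w_iu_iu_i^{\mathrm T}.$$
Let $\Phi$ be an information function, that is, a nonnegative, nonconstant, concave, positively homogeneous and upper semicontinuous function on the nonnegative definite matrices [see Pukelsheim (1993), Chapter 5]. Such a function is positive at positive definite matrices. The *D*-, *A*-, *E*-, *c*- and minimax variance criteria can all be written in this form. A design $\xi^*$ maximizing $\Phi(M(\xi))$ is called optimal, and
$$\operatorname{eff}(\xi)=\Phi(M(\xi))/\Phi(M(\xi^*)).$$

At a nonsingular $M(\xi)$ the function $\Phi$ has a supergradient $G$. By homogeneity,
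$$\operatorname{tr}GM(\xi)=\Phi(M(\xi)),\qquad \operatorname{tr}GA\ge\Phi(A)\quad\text{for all }A\succeq0,\tag{1}$$
and in particular $G\succeq0$. Put $\phi(u,\xi)=u^{\mathrm T}Gu$ and $b(\xi)=\Phi(M(\xi))$. Dette et al. (2008, Section 5.2) proposed the algorithm
$$w_i^{(r+1)}=w_i^{(r)}\,\frac{\phi(u_i,\xi^{(r)})+\beta_r}{b(\xi^{(r)})+\beta_r},\tag{2}$$
with a shift $\beta_r$ proportional to $b(\xi^{(r)})$. Where $\Phi$ is not differentiable, we allow any supergradient. For the *E*-criterion we use $\phi(u,\xi)=(p^{\mathrm T}u)^2$, where $p$ is a unit eigenvector for the smallest eigenvalue of $M(\xi)$. Dette et al. conjectured that (2) is monotonic for the *A*-, *E*- and *c*-criteria if $\beta_r\ge b(\xi^{(r)})/2$.

Multiplicative algorithms go back to Titterington (1976) and Silvey et al. (1978), and their theory rests on smoothness and monotonicity. Yu (2010a) proved monotonicity of unshifted rules for a class of differentiable criteria, and Yu (2010b, 2010c) analysed shifts for *D*- and Bayesian *D*-optimality. Zhao (2025) simplified the monotonicity proof and gave examples in which the unshifted algorithm cycles or breaks down. Chu and Li (2026) obtained rates of convergence under a condition on the Hessian of the criterion. None of these results covers the *E*-criterion.

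In this paper we ask what a given shift guarantees when smoothness and monotonicity are both absent. The answer depends only on the ratio $\beta_r/b(\xi^{(r)})$ and on $m$.

The closest earlier results come from outside design theory. The update (2) coincides with the Soft-Bayes rule of Orseau et al. (2017) for sequential prediction, a version of the Prod rule of Cesa-Bianchi et al. (2007). Their regret bound implies that efficiency $1-\varepsilon$ is reached in $O(n\varepsilon^{-2}\log n)$ iterations. Their refinements depend either on the number of points at which $\phi$ is maximal at some step, or on the size of the ratios $\phi/b$. The barrier subgradient method of Nesterov (2011), applied on the simplex, gives the same order up to logarithms. We replace the factor $n$ by $m$ without assumptions on $\phi/b$, and we find the exact constants. For the *E*-criterion alone there are specialized semidefinite programming methods [see e.g. Allen-Zhu et al. (2016)], and we do not claim that (2) is faster than these.

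The efficiency bound is proved in Section 2 and shown to be sharp in Section 3. Section 4 treats increasing shifts. Section 5 contains further results for the *E*-criterion, including the answer to the monotonicity conjecture for that criterion.

## 2. A lower bound for the efficiency

Write $\beta_r=b(\xi^{(r)})/\kappa_r$ with $\kappa_r>0$, and let $x_{ir}=\phi(u_i,\xi^{(r)})/b(\xi^{(r)})$. Then (2) becomes
$$w_i^{(r+1)}=w_i^{(r)}\,\frac{1+\kappa_rx_{ir}}{1+\kappa_r}.\tag{3}$$
We assume throughout that $\omega=\min_iw_i^{(0)}>0$. All weights then stay positive, so that the algorithm is well defined. Define
$$\eta_m(\kappa)=\frac{m\kappa}{(1+\kappa)^m-1},\qquad I(\kappa,\eta)=\frac1m\log\Big(1+\frac{m\kappa}{\eta}\Big)-\log(1+\kappa).$$
For $\eta>0$, we have $I(\kappa,\eta)>0$ if and only if $\eta<\eta_m(\kappa)$.

**Theorem 1.** *Let $\kappa_r=\kappa$ for all $r$. For every information function, every choice of supergradients and every $N\ge1$,*
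$$\frac1N\sum_{r=0}^{N-1}\operatorname{eff}(\xi^{(r)})\ \ge\ \frac{m\kappa}{(1+\kappa)^m\,\omega^{-m/N}-1}.\tag{4}$$
*In particular, the lower limit of the left-hand side is at least $\eta_m(\kappa)$.*

The right-hand side of (4) therefore bounds the efficiency of the best of the first $N$ iterates. By concavity, it also bounds the efficiency of their average. The theorem does not assert this bound for each individual iterate.

**Corollary 1.** *Let $\xi^{(0)}$ be uniform and $0<\eta<\eta_m(\kappa)$. The mean in (4) is at least $\eta$ whenever $N\ge\log n/I(\kappa,\eta)$. For $\eta=1-\varepsilon\in(0,1)$, the function $I(\cdot,\eta)$ is maximal at*
$$\kappa=\frac{\varepsilon}{m-1},\qquad\text{that is,}\qquad\beta_r=\frac{m-1}{\varepsilon}\,b(\xi^{(r)}),\tag{5}$$
*and with this choice $N\ge2m\varepsilon^{-2}\log n$ is sufficient.*

The difficulty is that the $x_{ir}$ have no upper bound independent of the model. The proof uses two lemmas instead. Fix an optimal design $\xi^*$ with weights $v_i$, let $S=\{i:v_i>0\}$, and put
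$$d_i=u_i^{\mathrm T}M^-(\xi^*)u_i\quad(i\in S),\qquad L_r=\sum_{i\in S}v_ix_{ir}.$$
The first lemma is a standard property of the variance function. It also underlies the notion of total sensitivity of Langberg and Schulman (2010).

**Lemma 1.** *The $d_i$ are positive, $\mu:=\sum_{i\in S}v_id_i\le m$, and*
$$L_r\ge1/\operatorname{eff}(\xi^{(r)}),\qquad 0\le x_{ir}\le d_iL_r\quad(i\in S).\tag{6}$$

**Lemma 2.** *For every $h>0$ the function*
$$\psi(\tau)=\Big(\frac{\tau}{\exp(h/\tau)-1}\Big)^{1/2},\qquad\psi(0)=0,$$
*is convex on $[0,\infty)$.*

**Proof of Lemma 1.** By homogeneity an optimal design has no mass at the origin. For $i\in S$ the vector $u_i$ is thus a nonzero element of the range of $M(\xi^*)$, so $d_i>0$. Moreover, $\mu=\operatorname{rank}M(\xi^*)$.

Let $G$ be the supergradient used in step $r$. Then $L_r=\operatorname{tr}GM(\xi^*)/b(\xi^{(r)})$, and (1) gives the first inequality in (6). The Cauchy–Schwarz inequality yields $u_iu_i^{\mathrm T}\preceq d_iM(\xi^*)$. Taking the trace against $G\succeq0$ gives the second. ■

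**Proof of Lemma 2.** We have $\psi(\tau)=h^{-1/2}\,\tau\,g(h/(2\tau))$, where
$$g(z)=\exp(-z/2)\,(z/\sinh z)^{1/2}.$$
The second derivative of $\tau g(c/\tau)$ is $c^2\tau^{-3}g''(c/\tau)$, and $\psi$ is continuous at $0$. It is therefore enough to show that $g''>0$ on $(0,\infty)$. Let
$$\Lambda(z)=\coth z-\frac1z=\sum_{j=1}^\infty\frac{2z}{z^2+\pi^2j^2}.$$
Then $\Lambda\ge0$ and $\Lambda'\le\sum_j2/(\pi j)^2=1/3$. Since $(\log g)'=-(1+\Lambda)/2$,
$$\frac{g''}{g}=\frac{(1+\Lambda)^2}{4}-\frac{\Lambda'}{2}\ge\frac14-\frac16>0.\qquad■$$

**Proof of Theorem 1.** Put $h=\log(1+\kappa)+N^{-1}\log(1/\omega)$. Since $w_i^{(N)}/w_i^{(0)}\le1/\omega$, formula (3) gives
$$\frac1N\sum_{r<N}\log(1+\kappa x_{ir})\le h\qquad(i\in S).\tag{7}$$
Define
$$\pi_{ir}=\frac{x_{ir}}{d_iL_r},\qquad\tau_i=\frac1N\sum_{r<N}\pi_{ir},\qquad A_i=\frac1N\sum_{r<N}\frac{\pi_{ir}}{L_r}.$$
Lemma 1 shows that $0\le\pi_{ir}\le1$. By the definition of $L_r$,
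$$\sum_{i\in S}v_id_i\pi_{ir}=1,\qquad\sum_{i\in S}v_id_i\tau_i=1.\tag{8}$$

Concavity of the logarithm gives $\log(1+\kappa x_{ir})\ge\pi_{ir}\log(1+\kappa d_iL_r)$. Suppose that $\tau_i>0$. We apply Jensen's inequality to the convex function $s\mapsto\log(1+\kappa d_i/s)$, at the points $1/L_r$ with weights $\pi_{ir}/(N\tau_i)$. Together with (7), this yields
$$\tau_i\log\Big(1+\frac{\kappa d_i\tau_i}{A_i}\Big)\le h,\qquad\text{that is,}\qquad A_i\ge\kappa d_i\,\psi^2(\tau_i).$$
The last inequality also holds if $\tau_i=0$. From (6), (8) and the Cauchy–Schwarz inequality we obtain
$$\frac1N\sum_{r<N}\operatorname{eff}(\xi^{(r)})\ge\frac1N\sum_{r<N}\frac1{L_r}=\sum_{i\in S}v_id_iA_i\ge\kappa\sum_{i\in S}v_id_i^2\psi^2(\tau_i)\ge\kappa\Big(\sum_{i\in S}v_id_i\psi(\tau_i)\Big)^2.$$
The numbers $v_id_i/\mu$ sum to one. By Lemma 2 and (8), the right-hand side is thus at least
$$\kappa\mu^2\psi^2(1/\mu)=\frac{\kappa\mu}{\exp(\mu h)-1}.$$
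This expression decreases in $\mu$, and $\mu\le m$. ■

**Proof of Corollary 1.** The first assertion is a rearrangement of (4) with $\omega=1/n$. The derivative $\partial I/\partial\kappa=(\eta+m\kappa)^{-1}-(1+\kappa)^{-1}$ changes sign only at (5), from positive to negative. At that point
$$mI=-\log(1-\varepsilon)-(m-1)\log\Big(1+\frac{\varepsilon}{m-1}\Big)\ge-\log(1-\varepsilon)-\varepsilon\ge\frac{\varepsilon^2}2.\qquad■$$

**Remark 1** (*Maximin Criteria*). Suppose that the criterion is the minimum of finitely many information functions, each evaluated in its own model on the same $n$ experimental conditions. Standardized maximin criteria over a finite parameter set are of this type. Compute $x_{ir}$ in a model attaining the minimum at $\xi^{(r)}$. The first inequality in (6) still follows from (1), and the second holds trivially with $d_i=1/v_i$. Hence (4) holds with $m$ replaced by the number of support points of any optimal design.

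**Remark 2** (*Polynomial Regression on an Interval*). Finiteness of $\mathcal U$ was needed only for (7). Consider polynomial regression of degree $m-1$ on $[-1,1]$, and apply (3) to densities with respect to the arcsine distribution $\xi^{(0)}$. The $N$th density is a nonnegative polynomial of degree at most $2N(m-1)$. By Fejér's inequality, a nonnegative trigonometric polynomial of degree $\nu$ is at most $\nu+1$ times its mean. Choosing $\xi^*$ with finite support, we obtain (4) with $1/\omega$ replaced by $2N(m-1)+1$.

## 3. Sharpness of the bound

Both $\eta_m(\kappa)$ and $I(\kappa,\eta)$ are best possible for the *E*-criterion. Fix $m$ and $\kappa$, and consider the first index $r$ at which $\xi^{(r)}$ has *E*-efficiency at least $\eta$. Let $T_n(\eta)$ be the supremum of this index over all design spaces with at most $n$ points and all choices of eigenvectors, the initial design being uniform.

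**Theorem 2.** *Consider the E-criterion with $\kappa_r=\kappa$ and a uniform initial design.*

(i) *If $\eta_m(\kappa)<\eta<1$, there is a design space on which every iterate has a simple smallest eigenvalue and efficiency less than $\eta$. The iterates converge to a design whose efficiency is also less than $\eta$.*

(ii) *If $0<\eta<\eta_m(\kappa)$, then*
$$\lim_{n\to\infty}\frac{T_n(\eta)}{\log n}=\frac1{I(\kappa,\eta)}.$$

Thus (5) is asymptotically the best constant $\kappa$ in the worst case. Part (i) shows in addition that convergence of the weights does not imply optimality.

**Proof of Theorem 2.** Fix $a>m$ and $0<\delta<1$, and let $e_1,\dots,e_m$ be the coordinate vectors. We use a design space of central composite type with $n=m+2^mK$ points. It consists of the axial points
$$u_j=\sqrt{a_j}\,e_j,\qquad a<a_j<(1+\delta)a\quad(j=1,\dots,m),$$
and the vertices of $K$ nested cubes,
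$$t_k\sigma,\qquad\sigma\in\{-1,1\}^m,\quad1=t_1>\dots>t_K\ge\sqrt{1-\delta}.$$
The uniform design on the axial points shows that the optimal value is at least $a/m$.

If the weight of $t_k\sigma$ does not depend on $\sigma$, then
$$M(\xi^{(r)})=c_rI_m+\operatorname{diag}(z_{1r},\dots,z_{mr}),\qquad z_{jr}=a_jw_j^{(r)},$$
with $0<c_r\le1$. Let $\lambda_r$ be the smallest eigenvalue, and take $p=e_j$, where $j$ minimizes $z_{jr}$. The ratio $\phi/b$ equals $a_j/\lambda_r$ at $u_j$, zero at the other axial points, and $t_k^2/\lambda_r$ at $t_k\sigma$. The symmetry in $\sigma$ is therefore preserved.

We can choose the $a_j$ so that no ties occur. For any prescribed sequence of selected indices, run the recursion with $\lambda_r$ replaced by the selected diagonal entry. Each $z_{jr}$ is then a rational function of $(a_1,\dots,a_m)\in[0,\infty)^m$ that vanishes exactly when $a_j=0$. For $j\ne l$ the difference $z_{jr}-z_{lr}$ is thus not identically zero. Avoiding countably many null sets makes the smallest eigenvalue simple at every step.

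Put
$$H_r=\sum_{j=1}^mz_{jr},\qquad Q=1+\frac{\kappa a(1+\delta)}{(1-\delta)^2},\qquad q=\frac{Q^{1/m}}{1+\kappa}.$$
If $H_r\le\delta$, the axial points have total mass at most $\delta$, and so
$$(1-\delta)^2\le\lambda_r\le1+\delta,\qquad\operatorname{eff}(\xi^{(r)})\le(1+\delta)m/a.\tag{9}$$
In such a step the smallest of the numbers $Z_{jr}=(1+\kappa)^rz_{jr}$ is multiplied by at most $Q$, and the others are unchanged.

Assume that $H_s\le\delta$ for all $s<r$. Since $Z_{j0}\le2a/n$,
$$\min_jZ_{js}\le\Big(\prod_jZ_{js}\Big)^{1/m}\le\frac{2a}{n}\,Q^{s/m}\qquad(s\le r).$$
Each $Z_{jr}$ either equals $Z_{j0}$ or is at most $Q$ times an earlier minimum. It follows that
$$H_r\le\frac{2amQ}{n}\,q^r.\tag{10}$$

To prove (i), choose $a$ with $\eta_m(\kappa)<m/a<\eta$. Then $1+\kappa a<(1+\kappa)^m$. Choose $\delta$ so small that $q<1$ and $(1+\delta)m/a<\eta$, and take $n\ge2amQ/\delta$. By induction, (9) and (10) hold for all $r$, and the axial weights tend to zero. For $k>1$, each step multiplies the ratio of the weights of $t_k\sigma$ and $\sigma$ by
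$$\frac{\lambda_r+\kappa t_k^2}{\lambda_r+\kappa}\le\frac{2+\kappa t_k^2}{2+\kappa}<1.$$
Hence $\xi^{(r)}$ converges to the full factorial design on $\{-1,1\}^m$, whose efficiency is at most $m/a$.

In (ii), the upper bound follows from Corollary 1. For the lower bound, choose $a>m/\eta$ and $\delta$ with $(1+\delta)m/a<\eta$. Now $q>1$. By (9) and (10), the efficiency is less than $\eta$ for all
$$r\le\frac{\log n-\log(2amQ/\delta)}{\log q}.$$
Rounding a general $n$ down to the form $m+2^mK$ does not affect the leading term, so $\liminf T_n(\eta)/\log n\ge1/\log q$. Finally, $\log q\to I(\kappa,\eta)$ as $\delta\downarrow0$ and then $a\downarrow m/\eta$. ■

Table 1 lists some values of $\eta_m(\kappa)$. The numerical study of Dette et al. (2008) used $\beta_r\le b(\xi^{(r)})$. Such shifts worked well in their examples, but a useful guarantee over all models requires much larger ones.

**Table 1.** The worst-case long-run efficiency $\eta_m(\kappa)$.

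| $\beta_r/b(\xi^{(r)})=1/\kappa$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|---|
| 1/2 | 0.500 | 0.231 | 0.100 | 0.041 | 0.016 |
| 1 | 0.667 | 0.429 | 0.267 | 0.161 | 0.095 |
| 10 | 0.952 | 0.906 | 0.862 | 0.819 | 0.778 |
| 100 | 0.995 | 0.990 | 0.985 | 0.980 | 0.975 |

**Remark 3** (*Attainment of the Bound*). Take the *E*-criterion on $\mathcal U=\{e_1,\dots,e_m\}$, with coordinate vectors as eigenvectors. The optimal value is $1/m$. A step adds $\kappa$ to a smallest weight $\lambda_r$ and then divides all weights by $1+\kappa$. Every index is selected infinitely often, since otherwise $\lambda_r\to0$, contrary to Theorem 1.

For large $r$, some index was last selected at a step $s\le r-m$, and $s\to\infty$ with $r$. Thus $\lambda_r\le(\lambda_s+\kappa)/(1+\kappa)^m$, which implies $\limsup m\lambda_r\le\eta_m(\kappa)$. By Theorem 1, the mean efficiency converges to exactly $\eta_m(\kappa)$.

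**Remark 4** (*Other Updating Rules*). Consider a rule $w_i^{(r+1)}\propto w_i^{(r)}f(x_{ir})$, where $f$ is nondecreasing and concave with $f(0)=1$ and $f(1)=1+\kappa$. Apply it in the proof of Theorem 2, using coordinate vectors in case of ties.

Since $f(x)\le1+\kappa x$ for $x\ge1$, the bound $Q$ remains valid. While $H_r\le\delta$, the normalizing constant is at least $(1-\delta)f((1-\delta)/(1+\delta))$. This number replaces $1+\kappa$ in the definition of $q$, and it tends to $1+\kappa$ as $\delta\downarrow0$. Hence no such rule has a higher worst-case efficiency than the linear rule (3), or an asymptotically smaller worst-case iteration count.

The power rules $f(x)=x^\alpha$, $\alpha>0$, have no positive guarantee at all. Their first step deletes $m-1$ axial points. The efficiency then stays at most $m/a$, and $a$ is arbitrary.

## 4. Convergence for increasing shifts

The loss of efficiency disappears if the relative shift grows at a suitable rate, for example if $\kappa_r=(r+1)^{-2/3}$. The optimal design may be singular, and it need not be unique.

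**Theorem 3.** *If $\sum_r\kappa_r=\infty$ and $\sum_r\kappa_r^2<\infty$, then for every information function and every choice of supergradients the sequence $\{\xi^{(r)}\}$ converges to an optimal design.*

The proof is the usual quasi-Fejér argument for subgradient methods, with Lemma 1 in place of a Lipschitz condition.

**Proof of Theorem 3.** For an optimal design with weights $v_i$, put $D_r=\sum_{i\in S}v_i\log(v_i/w_i^{(r)})\ge0$. By (3),
$$D_r-D_{r+1}=\sum_{i\in S}v_i\log\frac{1+\kappa_rx_{ir}}{1+\kappa_r}.\tag{11}$$
Let $\varepsilon_r=1-\operatorname{eff}(\xi^{(r)})$, $R=\max_{i\in S}d_i$ and $\tilde x_{ir}=(1+\varepsilon_r)x_{ir}/L_r$. Lemma 1 gives $L_r\ge1+\varepsilon_r$. Hence $\tilde x_{ir}\le\min(x_{ir},2R)$, while $\sum_iv_i\tilde x_{ir}=1+\varepsilon_r\le2$. Using $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, we obtain
$$D_r-D_{r+1}\ge\kappa_r\varepsilon_r-2R\kappa_r^2.$$
Thus $D_r$ converges for every optimal design, and $\sum_r\kappa_r\varepsilon_r<\infty$.

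Since $\sum_r\kappa_r=\infty$, there is a subsequence along which $\varepsilon_r\to0$ and $\xi^{(r)}$ converges to some $\bar\xi$. This design is optimal by upper semicontinuity. The divergence $D_r$ formed with $\bar\xi$ tends to zero along the subsequence, and hence along the whole sequence. Therefore $\xi^{(r)}\to\bar\xi$. ■

## 5. *E*-optimal designs

In this section $\kappa_r=\kappa$, and $\lambda_1(\xi)\le\dots\le\lambda_m(\xi)$ are the eigenvalues of $M(\xi)$.

### 5.1. Monotonicity

**Theorem 4.** *For the E-criterion,*
$$\lambda_1(\xi^{(r+1)})\ge\min\Big\{\lambda_1(\xi^{(r)}),\ \frac{\lambda_2(\xi^{(r)})}{1+\kappa}\Big\}.$$
*In particular, the step does not decrease the criterion if $\lambda_2(\xi^{(r)})/\lambda_1(\xi^{(r)})\ge1+\kappa$. For every smaller value of this ratio, there are a model and a design for which the step decreases the criterion.*

**Proof of Theorem 4.** Write $M=M(\xi^{(r)})$ and $\lambda=\lambda_1(\xi^{(r)})$. For $c\in\mathbb R^m$,
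$$\sum_iw_i^{(r)}x_{ir}(c^{\mathrm T}u_i)^2=\frac1\lambda\sum_iw_i^{(r)}(p^{\mathrm T}u_iu_i^{\mathrm T}c)^2\ge\frac{(p^{\mathrm T}Mc)^2}{\lambda}=\lambda(p^{\mathrm T}c)^2.$$
Hence $(1+\kappa)M(\xi^{(r+1)})\succeq M+\kappa\lambda pp^{\mathrm T}$, which gives the inequality.

For the last assertion, take the model of Remark 3 with weights proportional to $(1,t,\dots,t)$, $1\le t<1+\kappa$, and $p=e_1$. The second weight becomes $tw_1/(1+\kappa)<w_1$. ■

The conjecture of Dette et al. (2008) concerns $\kappa\le2$. Its *E*-part is therefore false, and no other fixed $\kappa$ repairs it. It is true at every step with $\lambda_2\ge3\lambda_1$, and the constant $3$ cannot be reduced.

### 5.2. The multiplicity of the smallest eigenvalue

For small $\kappa$ we have $\eta_m(\kappa)=1-(m-1)\kappa/2+O(\kappa^2)$. In a given model, $m$ can be replaced in this expansion by the multiplicity of the smallest eigenvalue at any optimal design.

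**Theorem 5.** *Let $\xi^*$ be an E-optimal design whose smallest eigenvalue has multiplicity $k<m$. Put*
$$\Delta=1-\frac{\lambda_1(\xi^*)}{\lambda_{k+1}(\xi^*)},\qquad\rho=\max_{u\in\mathcal U}u^{\mathrm T}M^{-1}(\xi^*)u.$$

(i) *If $\kappa\rho\le1$, then*
$$\liminf_{N\to\infty}\frac1N\sum_{r<N}\operatorname{eff}(\xi^{(r)})\ge1-\frac{(k-1)\kappa}2-\frac{2\rho^2\kappa^2}{\Delta}.$$

(ii) *If $k=1$ and $2\kappa\rho<\Delta$, then $\{\xi^{(r)}\}$ converges to an E-optimal design, and*
$$\sum_{r=0}^\infty\{1-\operatorname{eff}(\xi^{(r)})\}\le\frac2\kappa\log\frac1\omega.$$

**Proof of Theorem 5.** We keep the notation $v_i$, $L_r$, $D_r$ and $\varepsilon_r$. Let $M_*=M(\xi^*)$, let $P$ be the projection onto the eigenspace of its smallest eigenvalue, and put $\hat u_i=M_*^{-1/2}u_i$. Then $\sum_iv_i\hat u_i\hat u_i^{\mathrm T}=I_m$ and $|\hat u_i|^2\le\rho$, so $\rho\ge m$.

For the eigenvector $p$ used in step $r$, define
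$$c=\frac{M_*^{1/2}p}{|M_*^{1/2}p|},\qquad s_r=|c-Pc|,\qquad y_{ir}=(c^{\mathrm T}\hat u_i)^2.$$
We have $x_{ir}=L_ry_{ir}$, $y_{ir}\le\rho$ and $\sum_iv_iy_{ir}=1$. Moreover,
$$1/L_r=\lambda_1(\xi^{(r)})\,c^{\mathrm T}M_*^{-1}c\le(1-\varepsilon_r)(1-\Delta s_r^2),$$
and therefore $\log L_r\ge\varepsilon_r+\Delta s_r^2$.

For $0\le y\le\rho$ and $L\ge1$, concavity of the logarithm and Taylor's formula give, respectively,
$$\log\frac{1+\kappa Ly}{1+\kappa y}\ge\frac{\kappa y}{1+\kappa\rho}\log L,\qquad\log\frac{1+\kappa y}{1+\kappa}\ge\frac{\kappa(y-1)}{1+\kappa}-\frac{\kappa^2}2(y-1)^2.$$
Substitution in (11) yields
$$D_r-D_{r+1}\ge\frac{\kappa}{1+\kappa\rho}(\varepsilon_r+\Delta s_r^2)-\frac{\kappa^2}2V_r,\qquad V_r=\sum_iv_i(y_{ir}-1)^2.\tag{12}$$

Write $c=(1-s_r^2)^{1/2}c_1+s_rc_2$, where $c_1$ and $c_2$ are unit vectors with $Pc_1=c_1$ and $Pc_2=0$. The matrix $cc^{\mathrm T}-c_1c_1^{\mathrm T}$ has eigenvalues $\pm s_r$ on their span and vanishes on its orthogonal complement. Hence
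$$|y_{ir}-(c_1^{\mathrm T}\hat u_i)^2|\le s_r\{(c_1^{\mathrm T}\hat u_i)^2+(c_2^{\mathrm T}\hat u_i)^2\}\le\rho s_r.\tag{13}$$

To prove (i), note that (13) implies
$$V_r=\sum_iv_iy_{ir}^2-1\le\sum_iv_i|P\hat u_i|^2y_{ir}+\rho s_r-1,$$
where $\sum_iv_i|P\hat u_i|^2=k$. Since $\kappa y_{ir}/(1+\kappa\rho)\le\log(1+\kappa x_{ir})$, inequality (7) gives
$$\limsup_{N\to\infty}\frac1N\sum_{r<N}y_{ir}\le1+\kappa\rho\qquad(i\in S).$$
Averaging (12) and using $D_N\ge0$ and $\kappa\rho\le1$, we find
$$\begin{aligned}\limsup_{N\to\infty}\frac1N\sum_{r<N}\varepsilon_r&\le\frac\kappa2(1+\kappa\rho)(k-1+k\kappa\rho)+\max_s(\kappa\rho s-\Delta s^2)\\&\le\frac{(k-1)\kappa}2+\frac32k\rho\kappa^2+\frac{\rho^2\kappa^2}{4\Delta}.\end{aligned}$$
This proves (i), because $k\le\rho$ and $\Delta\le1$.

In case (ii) the criterion is differentiable at $M_*$. The first-order condition for optimality states that $(c_1^{\mathrm T}\hat u_i)^2=1$ for $i\in S$. By (13), $V_r\le2\rho s_r^2$, and (12) gives
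$$D_r-D_{r+1}\ge\frac\kappa2\,\varepsilon_r+\frac\kappa2(\Delta-2\kappa\rho)s_r^2\ge\frac\kappa2\,\varepsilon_r.$$
Since $D_0\le\log(1/\omega)$, the bound on $\sum_r\varepsilon_r$ follows. It also follows that $D_r$ converges.

Let $\bar\xi$ be a limit point of the iterates. It is optimal, since $\varepsilon_r\to0$. For small $t>0$, the optimal design $(1-t)\xi^*+t\bar\xi$ also satisfies the assumptions of (ii). Thus $\sum_iv_i\log w_i^{(r)}$ has a finite limit both for the weights of this design and for those of $\xi^*$. By linearity it has a finite limit for the weights of $\bar\xi$. The divergence $D_r$ formed with $\bar\xi$ therefore converges. It tends to zero along a subsequence, so $\xi^{(r)}\to\bar\xi$. ■

**Remark 5** (*Sharpness*). The coefficient $(k-1)/2$ in (i) cannot be reduced. Take the points $(e_j^{\mathrm T},2\sigma^{\mathrm T})^{\mathrm T}$ with $e_j\in\mathbb R^k$ and $\sigma\in\{-1,1\}^{m-k}$, and start from the uniform design. The algorithm reduces to that of Remark 3 in dimension $k$, so the mean efficiency tends to $\eta_k(\kappa)$. The condition in (ii) is only sufficient. It does not cover the values $\kappa\ge1$ for which Dette et al. (2008, Table 4) observed convergence in particular models.
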